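# Degenerate nonlinear programs: the cost of a second-order guarantee

Claude

*Autonomous unpublished manuscript*

Stabilized sequential quadratic programming (SQP) methods can terminate at approximate second-order points without a constraint qualification. This paper determines the cost of such a guarantee when second derivatives are obtained through the Hessian of the Lagrangian. The problems considered have bounded, Lipschitz continuous Hessians, uniformly bounded multipliers, and a feasible starting point whose exact-penalty value is within $\Delta\le1$ of optimal. For a small first-order tolerance $\epsilon$ and a curvature tolerance $\delta\in[\epsilon,\sqrt\epsilon]$, the optimal dimension-independent number of evaluations is shown to be of order $(1+\Delta/\epsilon)\delta^{-2}$. The upper bound needs only convex stabilized quadratic programming steps and directions of negative curvature. The lower bound holds for all randomized methods, on problems that satisfy the Mangasarian–Fromovitz constraint qualification and start at an exact first-order point. Order $\delta^{-2}$ evaluations may be needed even when the exact minimizer is supplied, although one suffices under the weak constant rank condition. The examples have polynomial dimension for deterministic methods. No such bound is claimed for randomized methods.

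*Keywords:* nonlinear programming; stabilized SQP; second-order optimality; constraint qualifications; evaluation complexity; randomized lower bounds.

## 1. Introduction

Consider the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\mathcal X=\{x:x_i\ge0\text{ for }i\in\mathcal B\},\tag{NP}$$

where $c$ has $m$ components and the variables outside $\mathcal B$ have no bounds. Write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H(x,y)=\nabla^2f(x)-\sum_iy_i\nabla^2c_i(x)$.

Gill, Kungurtsev & Robinson (2017a) analyse a stabilized SQP method that combines convex quadratic programming (QP) steps with directions of negative curvature for $H+J^TJ/\mu$. Under their standing assumptions it stops, without a constraint qualification, at an approximate second-order point or an approximate infeasible stationary point. Their result on second-order limit points uses the Mangasarian–Fromovitz constraint qualification (MFCQ) and the weak constant rank condition (WCRC) of Andreani *et al.* (2007). They also suggest examining curvature only at the end, as a check. Fast convergence is retained near a primal–dual pair that satisfies suitable second-order sufficient conditions (Gill *et al.*, 2017b). Later work has given other qualifications for second-order limit points (Andreani *et al.*, 2017b, 2025). The question here is how much work the second-order guarantee requires.

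Let $\epsilon$ and $\delta$ be the first- and second-order tolerances. Without constraints, $\mathcal O(\epsilon^{-3/2}+\delta^{-3})$ evaluations suffice (Nesterov & Polyak, 2006), and both terms are necessary (Carmon *et al.*, 2020; Arjevani *et al.*, 2020; Chen *et al.*, 2026). For equality constraints with a Jacobian of uniformly full rank, Goyens *et al.* (2024) obtain $\mathcal O(\epsilon^{-2}+\delta^{-3})$, and Dimou & O'Neill (2026) recover the unconstrained orders. The closest lower bounds known to us concern other models. Hamaguchi *et al.* (2026) count the projections used by deterministic methods to reach first-order points. Arjevani & Shamir (2017) consider a restricted class of methods that evaluate one Hessian of a finite sum at a time.

This paper makes three contributions.

1. The final check may take order $\delta^{-2}$ evaluations when the exact minimizer is known. This occurs for problems with quadratic objective and constraints that satisfy the MFCQ and, for some multiplier, the second-order sufficient conditions.
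2. From a general feasible point the cost may be of order $\epsilon^{-1}\delta^{-2}$, for $\epsilon\le\delta\le\sqrt\epsilon$. At the customary value $\delta=\sqrt\epsilon$ this is $\epsilon^{-2}$ instead of $\epsilon^{-3/2}$. Both lower bounds hold for randomized methods with exact data, in unrestricted dimension.
3. On the class defined in Section 1.2, both bounds are attained using the two kinds of step employed by Gill *et al.* Hence nonconvex subproblems, cubic regularization and randomization cannot improve the worst-case order.

Section 2 proves the upper bound. Section 3 constructs the constraints used in the examples, and Section 4 proves the lower bounds.

### 1.1 *Notation*

The two-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e$ is the vector of ones. The orthogonal projector onto $V$ is $\Pi_V$, and $V\ominus V'$ is the orthogonal complement of $V'$ in $V$. With $z=g(x)-J(x)^Ty$, let $r_D(x,y)$ be the norm of the vector with components $\min(x_i,z_i)$ for $i\in\mathcal B$ and $z_i$ otherwise. The first-order residual is $r=(\|c\|^2+r_D^2)^{1/2}$.

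### 1.2 *Background*

DEFINITION 1.1 A pair $(x,y)$ with $x\in\mathcal X$ is an *$(\epsilon,\delta)$-point* if $r(x,y)\le\epsilon$ and $v^TH(x,y)v\ge-\delta\|v\|^2$ for every $v\in\operatorname{null}(J(x))$ supported on
$$\mathcal F(x)=\{i:i\notin\mathcal B\text{ or }x_i>\sqrt{\epsilon\delta}\}.$$

The lower bounds use only directions in the variables without bounds, so they hold for any rule that estimates the active set. In particular, they apply to test (2.30) of Gill *et al.* (2017a), however small its regularization parameter. In their notation, $\epsilon=\tau_{\rm stop}$ and $\delta=\tau_{\rm stop}/\theta$.

An *evaluation* at $(x,y)$ returns $f(x)$, $g(x)$, $c(x)$, $J(x)$ and $H(x,y)$ exactly. A *method* receives the dimensions, $\mathcal B$ and a point $x_0$. It chooses its evaluations and its output as measurable functions of earlier answers and, if randomized, of a random seed. All other computation is free.

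Fix $R\ge2$. The class $\mathcal P(\Delta)$ consists of the problems, of any dimensions, with the following properties.

- **(A1)** On $\mathcal X$, the Hessians of $f$ and of $y^Tc$, for $\|y\|=1$, have norm and Lipschitz constant at most one.
- **(A2)** If $x\in\mathcal X$ and $r_D(x,y)\le1/R$, then $\|y\|\le R$.
- **(A3)** The point $x_0$ is feasible, and $f(x)+R\|c(x)\|\ge f(x_0)-\Delta$ on $\mathcal X$.

Condition (A2) is a uniform version of the boundedness of multipliers that characterizes the MFCQ (Gauvin, 1977). If $\Delta=0$, then $x_0$ is a global minimizer and has a multiplier.

THEOREM 1.2 There are positive constants $\epsilon_0,c_1,c_2$, depending only on $R$, such that the following hold for $0\le\Delta\le1$, $0<\epsilon\le\epsilon_0$ and $\epsilon\le\delta\le\sqrt\epsilon$.

1. A deterministic method finds an $(\epsilon,\delta)$-point of every problem in $\mathcal P(\Delta)$ within $c_2(1+\Delta/\epsilon)\delta^{-2}$ evaluations.
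2. Every method limited to $c_1(1+\Delta/\epsilon)\delta^{-2}$ evaluations fails with probability at least $0.99$ on some problem in $\mathcal P(\Delta)$. This problem has quadratic constraints, satisfies the MFCQ at every feasible point, and has $r(x_0,0)=0$. For a deterministic method its dimensions are polynomial in $1/\epsilon$.

For comparison, suppose that $\Delta=0$ and the WCRC holds, i.e., the columns of $J$ for the variables not on a bound at $x_0$ have constant rank near $x_0$. The nearby feasible points with the same active bounds then form a manifold, on which $f$ agrees with the Lagrangian. Differentiating twice along curves in it shows that every multiplier at $x_0$ passes the curvature test (cf. Andreani *et al.*, 2017a). One evaluation therefore suffices.

## 2. A stabilized SQP algorithm with optimal complexity

Assume that $\epsilon\le R^{-2}$, and set
$$\mu=\frac{\epsilon}{(R+2)^2},\qquad\sigma=4(R+3),\qquad\gamma=\frac{\delta^2\mu}{32\sigma},\qquad h=\tfrac12\sqrt{\delta\mu}.$$
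The merit function is $\Phi=f+\|c\|^2/(2\mu)$. At $x$, let $d$ minimize
$$q(d)=f+g^Td+\tfrac12\sigma\|d\|^2+\frac1{2\mu}\|c+Jd\|^2\quad\text{subject to}\quad x+d\in\mathcal X,\tag{2.1}$$
and put $y=-(c+Jd)/\mu$ and $D=q(0)-q(d)$. This is the stabilized subproblem (1.14) of Gill *et al.* (2017a), with Hessian $\sigma I$ and multiplier estimate zero.

**Algorithm 1.** Starting from $x=x_0$, repeat the following steps.

1. Compute $d$, $y$ and $D$.
2. If $D>\gamma$, replace $x$ by $x+(\gamma/D)d$ and return to step 1.
3. If the submatrix of $H(x,y)+J^TJ/\mu$ indexed by $\mathcal F(x)$ has no eigenvalue below $-\delta$, output $(x,y)$.
4. Otherwise extend a unit eigenvector for such an eigenvalue by zeros to obtain $v$. Replace $x$ by whichever of $x\pm hv$ gives the smaller value of $\Phi$.

LEMMA 2.1 Suppose that $\Phi(x)\le f(x_0)$. An iteration at $x$ either outputs an $(\epsilon,\delta)$-point or reduces $\Phi$ by at least $\gamma/2$.

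*Proof.* By (A3), $\|c\|^2\le2\mu(1+R\|c\|)$, so $\|c\|\le1$. Let $\pi=-c/\mu$. The optimality conditions and strong convexity of (2.1) give
$$r_D(x,y)\le\sigma\|d\|,\qquad D\ge\tfrac12\sigma\|d\|^2+\tfrac12\mu\|\pi-y\|^2.\tag{2.2}$$

*Case 1: $D>\gamma$.* Put $t=\gamma/D$ and $p=td$. Then $\|p\|^2\le2t\gamma/\sigma$ and $t\|\pi-y\|\le1$. If $\|y\|\le R$, it follows that $t\|\pi\|\le R+1$. Otherwise (A2) and (2.2) give $D>1/(2\sigma R^2)$, so $t\le\mu$ and $t\|\pi\|\le1$. Since $\|c+Jp\|/\mu\le\|\pi\|+1$, condition (A1) and the convexity of $q$ yield
$$\Phi(x+p)\le q(p)+\tfrac12(2+\|\pi\|)\|p\|^2+\frac{\|p\|^4}{8\mu}\le\Phi(x)-\gamma+\frac\gamma4+\frac\gamma4.$$

*Case 2: $D\le\gamma$.* Now (2.2) and $\delta^2\le\epsilon$ give $r_D\le\epsilon/2$ and $\|\pi-y\|\le\delta/4$. Thus $\|y\|\le R$, $\|\pi\|\le R+1$ and $\|c\|\le\epsilon/2$. Any output is therefore an $(\epsilon,\delta)$-point.

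In step 4 both trial points lie in $\mathcal X$, and
$$v^TH(x,\pi)v+\|Jv\|^2/\mu\le-\tfrac34\delta.$$
In particular, $\|Jv\|^2\le\mu(R+2)\le1$. Write $c(x\pm hv)-c(x)=\pm hJv+h^2b+b_\pm$, where $\|b\|\le\frac12$ and $\|b_\pm\|\le h^3/6$. The mean of the two squared norms is at most $h^2\|Jv\|^2+\frac43h^4$, because the terms $\pm2h^3b^TJv$ cancel. Expanding $f-\pi^Tc$, the mean change in $\Phi$ is at most
$$-\tfrac38\delta h^2+\tfrac16(R+2)h^3+\frac{2h^4}{3\mu}\le-\tfrac18\delta h^2\le-\gamma.\qquad\square$$

By (A3), $\Phi\ge f(x_0)-\Delta-\frac12\mu R^2$. There are thus at most $1+(2\Delta+\mu R^2)/\gamma$ iterations, each with at most four evaluations. This proves Theorem 1.2(1).

## 3. Quadratic constraints that conceal their curvature

Let $\mathcal T_n$ be the space of tuples $A=(A_1,\dots,A_m)$ of symmetric $n\times n$ matrices, with the Frobenius inner product. Put $A(y)=\sum_iy_iA_i$ and $\|A\|=\max_{\|y\|=1}\|A(y)\|$. For a subspace $Y$, define $A^Y$ by $A^Y(y)=A(\Pi_Yy)$. The tuple $([a]_1I,\dots,[a]_mI)$ is written $a\otimes I$.

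A *probe* $(u,y)$ returns $A(y)$ and $A_1u,\dots,A_mu$. It supplies everything that an evaluation reveals about
$$Q(u)=\tfrac12(u^TA_1u,\dots,u^TA_mu).$$

### 3.1 *Chains*

Let $m=NM$, and divide the coordinates of $\mathbb R^m$ into $N$ groups of size $M$.

DEFINITION 3.1 A *chain with error $\eta$* consists of $A\in\mathcal T_n$, subspaces $V_1\supseteq\dots\supseteq V_{N+1}$ and vectors $a_1,\dots,a_{N+1}$ with these properties.

1. $\|A\|\le1$ and $\dim V_{N+1}=m+2$.
2. For $j\le N$, the vector $a_j$ is supported on group $j$, with $\|a_j\|_\infty\le M^{-1/2}$ and $\|a_j\|_1\ge\frac12M^{1/2}$. Either $a_{N+1}=a_N$ (a *closed* chain) or $a_{N+1}=0$ (an *open* chain).
3. $\|A-\bar A\|\le\eta$, where $\bar A(y)$ vanishes on $V_1^\perp$ and is multiplication by $y^Ta_j$ on $V_j\ominus V_{j+1}$ for $j\le N+1$. Here $V_{N+2}=\{0\}$.

Consider a deterministic *player* who makes $T$ adaptive probes. After any number $t_0\ge0$ of them, the player may request $V_1$. Set $t_0=T$ if there is no request. The chain *resists* if every probe numbered below $t_0+N$ satisfies
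$$|y^Ta_N|\le\eta\|y\|,\qquad\|\Pi_{V_{N+1}}u\|\le\eta\|u\|.\tag{3.1}$$

The first construction adapts the resisting oracle of Nemirovski & Yudin (1983).

LEMMA 3.2 Let $M=2T$ and $n=T+N+m+1$. The probes can be answered as they arrive, consistently with a resisting chain of either type with error zero.

*Proof.* Answer zero until the request. Then choose $V_1$, of dimension $N+m+1$, orthogonal to all earlier vectors $u$.

At probe $t_0+j$, with $j<N$, choose $V_{j+1}$ of codimension one in $V_j$ and orthogonal to the new $u$. Let $a_j$ be a vertex of the polytope of vectors supported on group $j$, bounded by $M^{-1/2}$ in each coordinate, and orthogonal to every $y$ seen so far. At least $M-T=M/2$ coordinates of a vertex are at their bounds, which gives the bound on $\|a_j\|_1$.

After probe $t_0+N-1$, choose $a_N$ in the same way and put $V_{N+1}=V_N$. If the player stops sooner, complete the construction with zero probes. By orthogonality, no answer depends on a later choice. □

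### 3.2 *Concealing one block*

The exact tuple $\bar A$ is of no use against a randomized player, since the eigenspaces of $\bar A(y)$ for a random $y$ reveal its blocks. Each subspace will therefore be hidden among many blocks of noise.

Fix $k$ and $\eta>0$, and let $n=kL$. For $S\in\mathcal T_k$, let $[S]_l\in\mathcal T_n$ have $S$ in diagonal block $l$ and zeros elsewhere. For $\omega=(W,B_1,\dots,B_L)\in\mathcal T_n\times\mathcal T_k^L$, put
$$X(\omega)=W+\sum_l[B_l]_l.$$
In both models below, the components of $\omega$ are independent given $l$. The tuple $W$ is centred Gaussian with covariance $\varsigma^2I$, where $\varsigma^2=\eta^2/(4mn)$. The index $l$ is uniform on $\{1,\dots,L\}$.

- In the *null model* every $B_i$ is uniform on $\{\|B\|\le2\eta\}$, and the tuple probed is $X(\omega)$.
- In the *planted model* $B_l$ is instead uniform on $\{\|B\|\le\eta\}$, and the tuple probed is $X(\omega)+[S]_l$.

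In either model, stop the player at the first probe for which the span $Y$ of the vectors $y$ satisfies $\|S^Y\|>\eta$. That probe is recorded but not answered.

LEMMA 3.3 Given $m,k,T,\eta$ and $\beta>0$, there is an $L$ such that the following hold for every player and every $S$ with $\|S\|\le2$.

1. The laws of the recorded probes in the two models are within $\beta$ in total variation.
2. In the planted model, with probability at least $1-\beta$, block $l$ of every recorded $u$ has norm at most $\beta\|u\|$.
3. $\|W\|\le\eta$ with probability at least $1-\beta$.

The proof uses the truncated second-moment method of sparse detection (see Ingster & Suslina, 2003). Likelihood ratios were applied to adaptive queries of a planted Gaussian matrix by Simchowitz *et al.* (2018). Here whole matrices are returned as well as matrix–vector products. The blocks $B_i$ mask the former, and $W$ masks the latter.

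*Proof.* It suffices to let $L\to\infty$ along an arbitrary sequence of players and tuples $S$. Constants $C$ depend only on $m,k,T,\eta$. The standard bound for Gaussian symmetric matrices gives $\|W_i\|\le2\varsigma\sqrt n$ with probability tending to one, which proves part (3).

*Step 1: a change of variables.* Replace unanswered probes by $(0,0)$. Let $Y_t$ be the span of the first $t$ vectors $y$, and let $P_t$ project onto the span of the first $t$ vectors $u$. The map
$$E_tA=A-(I-P_t)(A-A^{Y_t})(I-P_t)$$
is an orthogonal projector. Its kernel consists of the tuples that answer these probes with zero.

Define a shift $\xi_t^l$ of $\omega$ whose $B_l$-component is $S^{Y_t}$, whose $W$-component is
$$Z_t^l=E_t[S-S^{Y_t}]_l,$$
and whose other components vanish. For fixed $l$ it is determined by the first $t-1$ answers, and
$$E_tX(\xi_t^l)=E_t[S]_l,\qquad E_{t-1}X(\xi_t^l-\xi_{t-1}^l)=0.\tag{3.2}$$
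Let $\Theta_t\omega=\omega+\xi_t^l$, with the shift computed from the run on $X(\omega)+[S]_l$. By (3.2), the run on $X(\Theta_t\omega)$ has the same first $t$ answers.

The map $\Theta_t$ is a bijection that preserves Lebesgue measure. Indeed, the points $\omega'$ for which $X(\omega')$ gives specified first $t-1$ answers form an affine subspace. These subspaces arise by successive parallel slicing. By Fubini's theorem, Lebesgue measure is therefore an integral of their Lebesgue measures. By (3.2), passing from $\Theta_{t-1}\omega$ to $\Theta_t\omega$ translates each of them along itself. The assertion follows by induction.

The stopping rule ensures that $\|S^{Y_t}\|\le\eta$, so the shifted $B_l$ has norm at most $2\eta$. Given $l$, the planted law of $\Theta_t\omega$ thus has density
$$\Lambda_t^l=2^{\dim\mathcal T_k}\,\mathbf 1\{\|B_l-S^{Y_t}\|\le\eta\}\exp\!\left(\frac{\langle W,Z_t^l\rangle-\frac12\|Z_t^l\|_F^2}{\varsigma^2}\right)$$
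with respect to the null law. In this formula the shifts are computed from the null run. The same argument with $S$ planted in two blocks $l\ne l'$ gives
$$\mathbb E_0\!\left[\Lambda_t^l\Lambda_t^{l'}\exp\big(-\langle Z_t^l,Z_t^{l'}\rangle/\varsigma^2\big)\right]=1,\tag{3.3}$$
where the subscript $0$ denotes the null model.

*Step 2: the size of the shift.* Let $\rho_t^l$ be the trace of diagonal block $l$ of $P_t$, so that $\sum_l\rho_t^l\le T$. With $F_l=[S-S^{Y_t}]_l$,
$$Z_t^l=P_tF_l+F_lP_t-P_tF_lP_t.$$
Matrices in distinct diagonal blocks have zero product. Hence $\langle Z_t^l,Z_t^{l'}\rangle=\langle F_l,Z_t^{l'}\rangle=-\langle P_tF_lP_t,P_tF_{l'}P_t\rangle$, and
$$\|Z_t^l\|_F^2\le C\rho_t^l,\qquad|\langle Z_t^l,Z_t^{l'}\rangle|\le C\rho_t^l\rho_t^{l'}.\tag{3.4}$$

*Step 3: boundedness in probability.* We show by induction that $L\rho_t^l$ and $\Lambda_t^l(\Theta_t\omega)$ are bounded in probability in the planted model. This is clear for $t=0$. If an event $\mathcal E$ is determined by $l$ and the first $t-1$ answers, then for every $K$,
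$$\mathbb P(\mathcal E)\le\mathbb P\big(\Lambda_{t-1}^l(\Theta_{t-1}\omega)>K\big)+K\,\mathbb P_0(\mathcal E).\tag{3.5}$$
In the null model $l$ is independent of the run, so $\mathbb P_0(L\rho_t^l>K')\le T/K'$. Thus $L\rho_t^l$ is bounded in probability. Next,
$$\Lambda_t^l(\Theta_t\omega)=2^{\dim\mathcal T_k}\exp\big((\langle W,Z_t^l\rangle+\tfrac12\|Z_t^l\|_F^2)/\varsigma^2\big),$$
where $W$ is now unshifted. As $\varsigma^{-2}\le CL$, it remains by (3.4) to bound $\langle W,Z_t^l\rangle/\varsigma^2$.

For $j\le t$, let $D_{j1},\dots,D_{jm}$ be the components of
$$(I-P_{j-1})[S]_l(I-P_{j-1})-(I-P_j)[S]_l(I-P_j).$$
They satisfy $D_{jb}P_{j-1}=0$ and $\|D_{jb}\|_F^2\le C\rho_j^l$. Let $\zeta_{jb}$ be the projection of $(\langle W_i,D_{jb}\rangle)_{i=1}^m$ onto $Y_{j-1}^\perp$. Telescoping, and using $Y_t^\perp\subseteq Y_{j-1}^\perp$, gives
$$|\langle W,Z_t^l\rangle|\le\sum_{j,b}\|\zeta_{jb}\|.$$
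Condition on $l$, all the $B_i$ and the first $j-1$ answers. Then $D_{jb}$ is fixed, and $\zeta_{jb}$ depends only on the component of $W$ in $\ker E_{j-1}$. That component is still a centred isotropic Gaussian. The conditional mean of $\|\zeta_{jb}\|^2/\varsigma^4$ is therefore at most $CL\rho_j^l$, which completes the induction.

Inequality (3.5) applies in the same way to the fraction of $\|u\|^2$ in block $l$, for any recorded probe. This proves part (2).

*Step 4: the second moment.* Take $t=T$ and omit this subscript. The planted answers have the law of the null answers weighted by $\bar\Lambda=L^{-1}\sum_l\Lambda^l$. Define $\bar\Lambda_K$ by retaining only terms with $\Lambda^l\le K$ and $L\rho^l\le K$. Given $\beta'>0$, Step 3 provides $K$ such that $\mathbb E_0\bar\Lambda_K\ge1-\beta'$ for large $L$. By (3.3) and (3.4),
$$\mathbb E_0\bar\Lambda_K^2\le K^2/L+\exp(CK^2/L)=1+o(1).$$
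Consequently $\mathbb E_0|\bar\Lambda-1|\le\beta'+(2\beta'+o(1))^{1/2}$. As $\beta'$ is arbitrary, part (1) follows. □

### 3.3 *Random chains*

LEMMA 3.4 Given $N,T$, $0<\eta\le\frac12$ and $\beta>0$, there are dimensions $m,n$ and a random construction with the following property. Against every player, with probability at least $1-\beta$, it produces a resisting chain with error $\eta$. The chain may be prescribed to be open or closed.

*Proof.* Put $\eta_j=8^{-j}\eta/4$, $\lambda=\eta_N/4$ and $\beta'=\min\{\eta,\beta/(3N+2)\}$. Choose $M\ge NT/(\lambda^2\beta')$. Give $a_1,\dots,a_N$ independent entries $\pm\frac12M^{-1/2}$ on their groups. Set $a_0=0$, and let $a_{N+1}$ be as prescribed.

Start with $A^{N+1}=a_{N+1}\otimes I_{m+2}$. For $j=N,\dots,0$, let $A^j$ be $a_j\otimes I$ plus the planted tuple for
$$S_j=A^{j+1}-a_j\otimes I.$$
Use fresh noise with parameter $\eta_j$, and take $L$ from Lemma 3.3 with accuracy $\beta'$. Put $A=A^0$, and let $V_j$ be the subspace occupied by $A^j$.

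Except with probability $(N+1)\beta'$, the Gaussian tuple at each level $j$ has norm at most $\eta_j$. The noise at that level then has norm at most $3\eta_j$, so $A$ is a chain with error $\eta$. Also $\|S_j\|\le2$, and
$$\|\Pi_Ya_i\|\le\lambda\text{ for all }i\ge j\quad\Longrightarrow\quad\|S_j^Y\|\le2\lambda+\tfrac37\eta_j\le\eta_j.\tag{3.6}$$

Fix a level $j$ and condition on everything except its noise and planted index, with the deeper Gaussian tuples bounded as above. A probe of $A$ can be answered by one probe of the planted tuple at this level, with the same $y$ and with $u$ restricted to $V_j$. For $j\ge1$ the request for $V_1$ can be answered as well. For $j=0$, end the run at the request. Lemma 3.3 now applies.

For $j<N$, let $\mathcal E_j$ be the event that the span $Y$ of the recorded vectors $y$ has $\|\Pi_Ya_i\|>\lambda$ for some $i>j$. If level $j$ is replaced by its null model, the unstopped run is independent of these $a_i$. For a fixed $Y$ of dimension at most $T$, $\mathbb E\|\Pi_Ya_i\|^2\le T/M$. After averaging over the $a_i$, Markov's inequality bounds the null probability of $\mathcal E_j$ by $\beta'$. By Lemma 3.3(1), excluding $\mathcal E_j$ in the planted model costs at most $2\beta'$.

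For $1\le j\le N$, let $t_j$ be the first $t$ with $\|\Pi_{Y_t}a_i\|>\lambda$ for some $i\ge j$, or infinity if there is none. Here $Y_t$ refers to the unstopped run on $A$. By (3.6), all probes up to $t_j$ are recorded at level $j$, and all probes up to $\min(t_0,t_1)$ are recorded at level zero. Outside the events $\mathcal E_j$, it follows that $t_{j+1}\ge t_j+1$ for $0\le j<N$.

Thus $t_N\ge t_0+N$, which gives the first inequality of (3.1). Lemma 3.3(2) at level $N$ gives the second, except with probability $\beta'$. The excluded probabilities total at most $\beta$. □

## 4. Lower bounds

Let $0<\delta\le1/32$, $N=\lfloor(16\delta)^{-2}\rfloor$, $\alpha=N^{-1/2}$ and $w=m^{-1/2}$. Then
$$16\delta\le\alpha\le32\delta,\qquad\tfrac12\alpha\le w\|a_j\|_1\le\alpha\quad(j\le N).\tag{4.1}$$
Both examples have the form
$$\underset{u,s,s'}{\text{minimize}}\ \varphi(u)+we^T(s+s')\quad\text{subject to}\quad Q(u)-s+s'=0,\quad s,s'\ge0,\tag{4.2}$$
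with $x_0=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Hence $r(x_0,0)=0$. The Jacobian has full row rank and annihilates $(0,e,e)$, so the MFCQ holds at every feasible point. Write $\bar Q$ for the quadratic map defined by $\bar A$.

LEMMA 4.1 Problem (4.2) satisfies (A2). If $r(x,y)\le\epsilon\le1$, then $\|y\|\le2$, $|y^Ta_j|\le\alpha+\epsilon$, and
$$-y^TQ(u)\ge w\|Q(u)\|_1-\epsilon(\|Q(u)\|+7).\tag{4.3}$$

*Proof.* The components of $g-J^Ty$ for $s$ and $s'$ are $we+y$ and $we-y$. Thus $y$ lies within $r_D$ of $[-w,w]^m$, which proves everything except (4.3).

Put $b=s-s'$. If $b_i\ge0$, then $s_i\ge b_i$, and
$$w|b_i|+y_ib_i=b_i(w+y_i)\le|\min(s_i,w+y_i)|\,(|b_i|+w+|y_i|).$$
The case $b_i<0$ is symmetric. Summing gives $w\|b\|_1+y^Tb\le\epsilon(\|b\|+3)$. Now use $\|b-Q(u)\|\le\epsilon$. □

### 4.1 *Checking an exact minimizer*

THEOREM 4.2 Let $0\le\epsilon\le1$ and $\beta>0$. Every method limited to $N-2$ evaluations fails, with probability at least $1-\beta$, to output an $(\epsilon,\delta)$-point of some problem (4.2) in $\mathcal P(0)$ with quadratic objective. The point $x_0$ is the unique global minimizer. For some multiplier it satisfies strict complementarity and the second-order sufficient conditions.

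*Proof.* Take a closed chain with error $\eta=\delta/8$. Request $V_1$ at the outset, let $u$ range over $V_1$, and set $\varphi(u)=-\delta\|u\|^2$. Condition (A1) holds. By (4.1) and the disjoint supports of $a_1,\dots,a_N$,
$$f(x)+\|c(x)\|\ge\varphi(u)+w\|Q(u)\|_1\ge(\tfrac14\alpha-\tfrac12\eta-\delta)\|u\|^2.$$
This proves (A3) with $\Delta=0$. It also gives uniqueness, since $f>0$ if $u=0$ and $(s,s')\ne0$.

The vector $y^*=-\frac12w\operatorname{sign}(a_1+\dots+a_N)$ is a multiplier at $x_0$ with positive bound multipliers. The critical cone is the $u$-space, where
$$H(x_0,y^*)\succeq(\tfrac14\alpha-\tfrac12\eta-2\delta)I\succ0.$$

Regard the output $(x,y)$ as a last probe, so that $T=N-1$. Suppose that the chain resists and $r(x,y)\le\epsilon$. Since $\dim V_{N+1}>m$, there is a unit $v\in V_{N+1}$ with $J(x)v=0$, where $v$ has zero slack components. By (3.1) and Lemma 4.1,
$$v^TH(x,y)v\le-2\delta+|y^Ta_N|+\eta\|y\|\le-2\delta+4\eta<-\delta.$$

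For each fixed seed, Lemma 3.4 therefore gives a valid problem on which the method fails, with probability at least $1-\beta$. Averaging over the seed yields a single such problem. □

### 4.2 *Starting from a general feasible point*

The second example joins $K$ open chains. The objective has negative curvature on the subspace $V_1$ of the first unfinished chain. The constraints prevent stationarity unless the step enters its hidden subspace $V_{N+1}$, and doing so activates the next chain.

THEOREM 4.3 There is an absolute constant $C_0$ with the following property. Let $\epsilon$ be sufficiently small, $\epsilon\le\delta\le\sqrt\epsilon$, $\beta>0$, and let $K$ be a positive integer. Every method limited to $KN-2$ evaluations fails, with probability at least $1-\beta$, to output an $(\epsilon,\delta)$-point of some problem (4.2) in $\mathcal P(C_0K\epsilon)$. The Hessian of its objective has Lipschitz constant at most $C_0\delta^{3/2}\epsilon^{-1/2}$.

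*Proof.* Throughout, $C$ denotes an absolute constant.

*Step 1: the problem.* Let $h^2=128\epsilon/\alpha$, let $\rho$ be a sufficiently large constant multiple of $K$, and put
$$\eta=\min\Big\{\frac{\epsilon}{2(1+\rho h)^2},\frac1{3\rho}\Big\}.$$
Take $K$ independent open chains from Lemma 3.4, with $T=KN-1$ and failure probability $\beta/K$. Let $A$ be their block-diagonal sum, acting on $u=(u_1,\dots,u_K)$. The chains share the same $m$ constraints. With superscript $k$ denoting the chain, define
$$X_k=\|\Pi_{V_1^k}u_k\|^2/h^2,\qquad G_k=\|\Pi_{V_{N+1}^k}u_k\|^2/h^2.$$

Choose smooth functions on $[0,\infty)$ as follows.

- $b$ is nonincreasing, equals one on $[0,\frac12]$, and vanishes on $[1,\infty)$.
- $\phi$ is nondecreasing, with $\phi(0)=0$ and $\phi'=2$ on $[0,1]$.
- $\psi$ is nondecreasing, vanishes on $[0,\frac18]$, and has a large constant slope $K_0$ on $[\frac14,1]$.

Both $\phi$ and $\psi$ are constant on $[2,\infty)$. Set
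$$\gamma_k=b(2G_k)\,b\Big(\sum_{i<k}b(G_i)^2\Big),\qquad\Gamma=\sum_k\gamma_k\phi(X_k),$$
$$\varphi(u)=\alpha\|u\|^2-\alpha h^2\,b\Big(\frac{\|u\|^2}{\rho^2h^2}\Big)\Big(\Gamma+\sum_k\psi(G_k)\Big).$$

Consider derivatives with respect to $u/h$, up to order three. The sum $\sum_{i<k}b(G_i)^2$ is block separable, so its second and third derivatives are bounded by $C$. Its gradient is bounded by $C$ wherever the sum is at most one. Each term of $\Gamma$ therefore has bounded derivatives.

If $\gamma_k\ne0$, then $b(G_k)=1$ and all later $\gamma_i$ vanish. The terms of $\Gamma$ are thus nonzero on disjoint open sets. Hence $\Gamma$ and its derivatives are bounded independently of $K$ and $K_0$. Fix $K_0$ to exceed the bound on its gradient by three.

The sum $\sum_k\psi(G_k)$ is at most $CK$, its gradient is at most $C\sqrt K$, and its second and third derivatives are at most $C$. As $\rho\ge K$, the cutoff preserves these bounds. In the original variables,
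$$\varphi\ge-CK\epsilon,\quad\|\nabla\varphi-2\alpha u\|\le C\alpha h\sqrt K,\quad\|\nabla^2\varphi\|\le C\alpha,\quad\|\nabla^3\varphi\|\le C\alpha/h.\tag{4.4}$$
Since $\alpha/h\le C\delta^{3/2}\epsilon^{-1/2}\le C\epsilon^{1/4}$, the problem has the stated properties.

*Step 2: every $(\epsilon,\delta)$-point has $\|u\|<\rho h$ and $G_K\ge1$.* At such a point, Lemma 4.1 gives $\|A(y)\|\le\frac32\alpha$. Together with (4.4), this implies
$$\epsilon\ge\|\nabla\varphi-A(y)u\|\ge\tfrac12\alpha\|u\|-C\alpha h\sqrt K.$$
As $2\epsilon/\alpha\le h$, the choice of $\rho$ gives $\|u\|^2<\frac12\rho^2h^2$. The cutoff therefore equals one near $u$. The choice of $\eta$ gives
$$\|\nabla\varphi-\bar A(y)u\|\le2\epsilon,\qquad\|Q(u)-\bar Q(u)\|\le\epsilon,\qquad\|A(y)-\bar A(y)\|\le\epsilon.\tag{4.5}$$

Suppose that some $G_k<1$, and take the first such $k$. The matrix $\bar A(y)$ vanishes on $V_{N+1}^k$. If $G_k\ge\frac14$, the choice of $K_0$ makes the derivative of $\varphi$ along the unit vector in the direction $\Pi_{V_{N+1}^k}u_k$ at most $-\alpha h<-2\epsilon$. This contradicts (4.5). Hence $G_k<\frac14$, and near $u$ we have $\gamma_k=1$ and $\Gamma=\phi(X_k)$.

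Put $\kappa=2\alpha(1-\phi'(X_k))$. As $\dim V_{N+1}^k=m+2$, this subspace contains a unit $v$ with $v^Tu=0$ and $Jv=0$. Then
$$-\delta\le v^TH(x,y)v\le\kappa-2\alpha\psi'(G_k)+\epsilon,$$
so $\kappa\ge-2\delta$. It follows that $\phi'(X_k)<2$, and hence $X_k>1$.

Let $\hat u$ be the projection of $u$ onto $\bigoplus_i(V_1^i\ominus V_{N+1}^i)$. Write $\|\hat u\|^2=p+q$, where $p$ is the contribution of chain $k$. Thus
$$p=h^2(X_k-G_k)>\tfrac34h^2=96\epsilon/\alpha.\tag{4.6}$$
We have $\hat u^T\nabla\varphi=\kappa p+2\alpha q$ and $\hat u^T\bar A(y)u=2y^T\bar Q$. Also $2\|\bar Q\|\le p+q$, and (4.1) gives $2w\|\bar Q\|_1\ge\frac12\alpha p-\alpha q$. By (4.3) and (4.5),
$$-y^T\bar Q\ge w\|\bar Q\|_1-\epsilon(\|\bar Q\|+11).$$
Combining these relations yields
$$(\tfrac12\alpha-2\delta-\epsilon)(p+q)-22\epsilon\le\hat u^T(\nabla\varphi-\bar A(y)u)\le2\epsilon\sqrt{p+q}\le\epsilon(1+p+q).$$
As $\epsilon\le\delta\le\alpha/16$, this gives $p\le92\epsilon/\alpha$, contrary to (4.6).

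*Step 3: counting evaluations.* Fix the seed and count the output as a last evaluation. Let $\nu_k$ be the number of the first evaluation with $\|u\|<\rho h$ and $G_k\ge\frac18$, or infinity if there is none. Put $\nu_0=0$.

Before evaluation $\nu_k$, the values and derivatives of $\varphi$ are unchanged if $G_k$ is replaced by zero. Before evaluation $\nu_{k-1}$ they do not involve $X_k$ either, because $\gamma_k$ or the cutoff vanishes with all its derivatives.

Condition on the other chains. A player against chain $k$ can simulate the method by taking $G_k=0$ and requesting $V_1^k$ at $t_0=\nu_{k-1}$. The simulation is exact up to and including the choice of evaluation $\nu_k$. If the chain resists, each evaluation numbered below $\nu_{k-1}+N$ with $\|u\|<\rho h$ has $G_k\le\eta^2\rho^2<\frac18$. Hence $\nu_k\ge\nu_{k-1}+N$.

With probability at least $1-\beta$, all the chains are valid and resist. Then $\nu_K\ge KN>T$, and the output fails by Step 2. Averaging over the seed completes the proof. □

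*Proof of Theorem 1.2(2).* Take $\beta=0.01$. If $\Delta\ge C_0\epsilon$, apply Theorem 4.3 with $K=\lfloor\Delta/(C_0\epsilon)\rfloor$. Otherwise apply Theorem 4.2, noting that $\mathcal P(0)\subseteq\mathcal P(\Delta)$.

For a deterministic method, use Lemma 3.2 in place of Lemma 3.4. In Theorem 4.3 the $K$ constructions run simultaneously. This is consistent because $G_k=0$ at every evaluation made before chain $k$ is complete. The dimensions are polynomial in $K$ and $N$. □

**Discussion.** With equal tolerances $\epsilon=\delta=\tau$, the optimal cost is of order $\tau^{-2}+\Delta\tau^{-3}$. The exponent three also occurs without constraints, where it is caused by third derivatives of order one. In Theorem 4.3 the third derivatives are only $\mathcal O(\tau)$, so the cost has a different source.

Theorem 4.2 is compatible with the superlinear convergence of stabilized SQP, which requires a dual estimate close to a suitable multiplier. The theorem shows that the exact primal solution does not make such a multiplier cheap to find.

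The restriction to Hessians of the Lagrangian matters. A single evaluation of all $m$ constraint Hessians, or $m+1$ evaluations of $H$, would identify the problem of Theorem 4.2. The results therefore concern problems with many constraints.

## 5. Conclusions

On $\mathcal P(\Delta)$, with $\Delta\le1$ and small tolerances $\epsilon\le\delta\le\sqrt\epsilon$, a second-order point costs order $(1+\Delta/\epsilon)\delta^{-2}$ evaluations in the worst case. Convex stabilized QP steps and directions of negative curvature attain this order. At a known minimizer, removing the weak constant rank condition raises the cost of the check from one evaluation to order $\delta^{-2}$.

The randomized construction takes one large-dimension limit for each level of a chain and gives no useful bound on the number of variables. Whether randomization improves the order in polynomial dimension is left open.
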